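\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Complexity of a Mobility Game: A Choice Between Two Hubs Makes Pure Equilibria PLS-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how hard it is to compute an exact pure-strategy Nash equilibrium of a mobility game. Identical travelers share an origin and a destination, and each selects a route, a transport hub on that route, and a payment. Without the stop at a hub, a minimum-cost flow gives an equilibrium. We prove that a choice between two hubs makes the problem PLS-hard, and PLS-complete when there are no payments. This holds on planar acyclic networks whose roads have linear latencies with one common slope and with intercepts that differ by at most any fixed $\varepsilon>0$. Under the same restrictions, we obtain PLS-completeness for ordinary routing games with two origin-destination pairs. We then show that, on general acyclic networks with road-dependent slopes, routing games are PLS-complete even if all travelers but one make the same trip. Finally, for linear latencies and no payments, we classify every fixed pattern of origin-destination pairs, and every minor-closed class of layouts of the acyclic mobility game, as polynomial or PLS-complete.
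\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

\IEEEPARstart{M}{any} urban trips include a stop. A traveler changes mode at a transport hub, parks, or charges a vehicle, and usually has more than one place at which to do so. An operator who sets prices at these places must predict how travelers will respond, and the usual prediction is a Nash equilibrium (NE). Such a prediction is useful only if someone, the operator or the travelers themselves, can find it.

Chremos and Malikopoulos \cite{CM} introduced a \emph{mobility game} for this setting. Its travelers have a common origin and destination, face linear road latencies, and choose a route, a hub, and a payment. A closely related game describes electric vehicles that stop to charge \cite{Etesami}. The implementation proposed in \cite{CM} expects repeated play to reach a NE and expects travelers to compute their equilibrium actions quickly on their phones. The expectation is natural, since routing games with a common origin and destination are the standard example of games whose equilibria are easy to compute \cite{FPT}.

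We therefore address one question: \emph{Can an equilibrium still be computed efficiently when identical travelers must choose where to stop?} For exact pure equilibria the answer is no, unless every problem in the class PLS (polynomial local search) is solvable in polynomial time. This remains true for a planar network of almost identical roads.

\subsection{Literature Review}

Congestion games have pure equilibria because they have a potential function \cite{Rosenthal,MS}, and finding one is a problem in PLS \cite{JPY}. Fabrikant, Papadimitriou, and Talwar \cite{FPT} solved the network case with one origin-destination pair by a minimum-cost flow, and proved PLS-completeness for arbitrarily many pairs. Their algorithm extends to symmetric totally unimodular games \cite{DFM}. Ackermann, R\"oglin, and V\"ocking \cite{ARV} proved hardness for linear latencies. In their reduction, the number of origin-destination pairs grows with the instance, and the weights of a Max-Cut instance are stored in the slopes. They also showed that best responses can take exponentially long with a single pair.

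Other hardness results use differences between the players. Three players suffice if each is confined to their own set of roads \cite{AS}. If players have different weights, the problem is hard with a single pair, and also with identical roads and many pairs \cite{Fotakis}. Computing a mixed equilibrium of a linear network congestion game was recently shown to be CLS-complete \cite{APY}. Approximate pure equilibria of symmetric games with moderately growing latencies are reached quickly \cite{CS}. For unweighted travelers with access to all roads, we know of no earlier hardness result for linear latencies with nonnegative coefficients and a bounded number of pairs, or for equal slopes and any number of pairs.

Our results have counterparts in the theory of disjoint paths. Integral flow with two commodities is NP-hard \cite{EIS}, even in planar graphs \cite{Naves}, and Fortune, Hopcroft, and Wyllie \cite{FHW} classified the tractable demand patterns. Those results concern global feasibility and do not imply that an equilibrium, which always exists, is hard to find.

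We borrow several ideas. A grid whose long links discourage turning appears in \cite{ARV}. A single path that visits all variable gadgets in series appears in \cite{EIS}. Steering ties with low-weight gadgets is standard in PLS reductions \cite{SY,ET}. Keeping neighbors within one phase of each other is the principle of network synchronizers \cite{Awerbuch}.

\subsection{Contribution of this Paper}

We locate the point at which the algorithm of \cite{FPT} ceases to extend. All statements below concern exact pure equilibria and linear latencies.
\begin{enumerate}
\item The mobility game is PLS-hard with identical travelers, two hubs, a planar acyclic network, equal slopes, and almost equal intercepts. Routing games with two origin-destination pairs are PLS-complete on such networks (Theorem \ref{thm:main}).
\item Under the same restrictions, some initial profiles are exponentially many best responses away from every NE (Corollary \ref{cor:dynamics}).
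\item With road-dependent slopes and without planarity, routing games on acyclic networks are PLS-complete even if only one traveler has a different origin-destination pair (Theorem \ref{thm:outsider}).
\item Without payments, these theorems and standard algorithms give complete classifications by demand pattern (Corollary \ref{cor:pattern}) and by minor-closed class of layouts (Corollary \ref{cor:layout}).
\end{enumerate}
The main new tool is a simulation of local search in which all interactions between players are polynomially bounded integers (Lemma \ref{lem:crossbar}).

\subsection{Organization of the Paper}

Section \ref{sec:model} sets up the game. Section \ref{sec:analysis} states the results and derives the two classifications. Section \ref{sec:conclusion} discusses consequences and open cases. The reductions are in the appendices.

\section{MODELING FRAMEWORK}
\label{sec:model}

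We use the case of \cite{CM} with one mode of transportation, one traveler per vehicle, and identical travelers. Hardness of this case carries over to any model that contains it.

The travelers form a set $\mathcal I=\{1,\dots,I\}$. The network is a directed acyclic multigraph $\mathcal G=(\mathcal V,\mathcal E)$ with an origin $o$, a destination $d$, and a nonempty set of hubs, each lying on some path from $o$ to $d$. We call the edges \emph{roads}.

\begin{definition}
An \emph{action} of traveler $i$ is a triple $a_i=(\rho_i,v_i,\pi_i)$, where $\rho_i$ is a path from $o$ to $d$, $v_i$ is a hub on $\rho_i$, and $\pi_i\in[0,\bar\theta]$ is a payment. In a profile $a$, we write $J_e$ for the number of routes that contain road $e$ and $\mathcal S_v$ for the set of travelers who stop at $v$.
\end{definition}

\begin{definition}
The \emph{latency} of road $e$ is $c_e(J)=\xi_{1,e}J+\xi_{2,e}$, with nonnegative rational coefficients. The roads are \emph{$(\xi_1,\xi_2,\varepsilon)$-uniform} if, for all $e$,
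\begin{equation}
c_e(J)=\xi_1J+\xi_2+\varepsilon_e,\qquad 0\le\varepsilon_e\le\varepsilon .
\end{equation}
\end{definition}

Thus uniform roads react to congestion in exactly the same way, and their free-flow times differ by at most $\varepsilon$.

\begin{definition}
Hub $v$ has a budget $b(v)$ and a service rate $\sigma(v)>0$. With $\Pi_v=\sum_{k\in\mathcal S_v}\pi_k$, the \emph{pricing mechanism} of \cite{CM} gives traveler $i$ the amount
\[
\tau_i(a)=\big(b(v_i)-\Pi_{v_i}+\pi_i\big)^2-\big(b(v_i)-\Pi_{v_i}\big)^2 .
\]
In the \emph{mobility game}, the utility of traveler $i$ is
\begin{equation}\label{eq:utility}
u_i(a)=\tau_i(a)-g(\pi_i)-\frac{|\mathcal S_{v_i}|}{\sigma(v_i)}-\sum_{e\in\rho_i}c_e(J_e),
\end{equation}
where $g$ is continuous on $[0,\bar\theta]$. The game is \emph{payment-free} if all payments are fixed at zero.
\end{definition}

The wallet term of \cite{CM} is $g(\pi)=\bar\theta/(\theta+\eta\pi)$, which is continuous for $\theta,\eta>0$. The prospect-theoretic utility of \cite{CM} sets $b=0$ and adds a function of the traveler's own payment. It has the form \eqref{eq:utility} whenever that function is continuous.

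\begin{definition}
In a \emph{routing game} there are no hubs or payments, and the network may have cycles. Each traveler has an origin-destination pair, picks a path joining it, and minimizes the total latency of that path. The \emph{demand pattern} is the digraph that has one arc for each distinct origin-destination pair.
\end{definition}

In all computational statements, travelers are listed individually and numbers are rational and written in binary.

\section{ANALYSIS AND PROPERTIES}
\label{sec:analysis}

We first recall the notions and published results that we use.

\begin{definition}
A profile is a (pure-strategy) \emph{NE} if no traveler can strictly improve by changing only their own action.
\end{definition}

A unilateral deviation changes the deviator's utility by the same amount as it changes
\begin{multline}\label{eq:potential}
\Phi(a)=-\sum_v\big(b(v)-\Pi_v\big)^2-\sum_i g(\pi_i)\\
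-\sum_v\frac{|\mathcal S_v|(|\mathcal S_v|+1)}{2\sigma(v)}-\sum_e\sum_{k=1}^{J_e}c_e(k).
\end{multline}
This follows the potential argument of \cite{CM}, with a minus sign on the first sum. The function $\Phi$ attains its maximum, so a NE exists.

A search problem is in PLS if it asks for a local optimum, and initial solutions, values, and improving neighbors can be computed in polynomial time \cite{JPY}. It is \emph{PLS-hard} if every problem in PLS can be mapped to it in polynomial time so that any solution can be mapped back in polynomial time. Routing games and payment-free mobility games are in PLS, because best responses are shortest-path computations.

We reduce from local Max-Cut. An instance is a graph on variables $1,\dots,N$, with no isolated variable and with positive integer edge weights. For $X\in\{0,1\}^N$, let $f(X)$ be the total weight of the edges whose two ends have equal bits. The task is to find a \emph{local optimum}, that is, an $X$ for which no flip of a single bit decreases $f$. We use three facts.
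\begin{enumerate}
\item[(F1)] Local Max-Cut is PLS-complete \cite{SY}.
\item[(F2)] It is PLS-complete on graphs of maximum degree five \cite{ET}.
\item[(F3)] There is an infinite family of instances with initial assignments from which every sequence of improving flips that reaches a local optimum has length $2^{N^{\Omega(1)}}$ \cite{SY}.
\end{enumerate}

\subsection{Hardness of a Nash Equilibrium}

\begin{theorem}\label{thm:main}
Fix rationals $\xi_1>0$, $\xi_2\ge0$, and $\varepsilon>0$. Fix also $\bar\theta$, $g$, and the budgets and service rates of two hubs. On planar acyclic networks with $(\xi_1,\xi_2,\varepsilon)$-uniform roads:
\begin{enumerate}
\item[(a)] finding the routes of a NE of the mobility game with these two hubs is PLS-hard, and it is PLS-complete for the payment-free game;
\item[(b)] finding a NE of a routing game with two origin-destination pairs is PLS-complete.
\end{enumerate}
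\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

It helps to see why the usual reductions cannot give this result. Consider a routing game with uniform roads, and a traveler who returns to a route used before. The intercepts cancel over the traveler's intervening moves, so the gains from these moves add up to a positive integer multiple of $\xi_1$. The potential has polynomial range, so there can be only polynomially many such round trips. Any construction in which each traveler alternates among a few routes therefore converges in polynomial time.

In our construction, every traveler's route instead encodes a whole Max-Cut assignment, and the perturbations $\varepsilon_e$ along it add up to a multiple of the assignment's value. Congestion serves only to keep these copies close to one another. The travelers then descend together, and each shortens their own route at every move.

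\begin{remark}
For the payment-free game, neither the second hub nor the perturbations can be dropped. With one hub, acyclicity splits the game into two routing games with one pair each, and \cite{FPT} applies. With two hubs and $\varepsilon=0$, the potential is determined by the polynomially bounded integers $\sum_eJ_e^2$, $\sum_eJ_e$, and $|\mathcal S_v|$, so every improving sequence is short.
\end{remark}

\begin{remark}
In \cite{CM}, every node has a hub. Theorem \ref{thm:main} covers that convention: give all other nodes a service rate so small that stopping there is never a best response.
\end{remark}

The next statement needs no complexity assumption.

\begin{corollary}\label{cor:dynamics}
For any parameters fixed as in Theorem \ref{thm:main}, there is an infinite family of mobility games as in part (a), each with an initial profile, such that every sequence of single-traveler best responses that reaches a NE has length $2^{|\mathcal E|^{\Omega(1)}}$.
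\end{corollary}

\begin{proof}
See Appendix \ref{app:dynamics}.
\end{proof}

\subsection{One Traveler with a Different Trip}

In Theorem \ref{thm:main}(b), each of the two pairs carries half of the travelers. One might hope that the algorithm of \cite{FPT} at least tolerates a few exceptional travelers. When slopes may vary, a single exception already makes the problem hard.

\begin{theorem}\label{thm:outsider}
Finding a NE of a routing game is PLS-complete on acyclic networks with latencies $c_e(J)=\xi_{1,e}J$, $\xi_{1,e}>0$, even if all travelers but one have the same origin-destination pair.
\end{theorem}

\begin{proof}
See Appendix \ref{app:outsider}.
\end{proof}

\subsection{The Boundary of Tractability}

We now classify the tractable cases, first by who travels where and then by the layout of the roads.

\begin{corollary}\label{cor:pattern}
Fix a demand pattern $H$ without loops. For routing games with linear latencies and pattern $H$, a NE can be found in polynomial time if all arcs of $H$ have a common tail or all have a common head. Otherwise the problem is PLS-complete, even if every pair but one carries a single traveler.
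\end{corollary}

\begin{proof}
With a common tail or head, Rosenthal's potential is minimized by an integral single-commodity flow of minimum convex cost, as in \cite{FPT}.

Otherwise, $H$ has two arcs $(s,t)$ and $(s',t')$ with $s\ne s'$ and $t\ne t'$, because a bipartite graph without two disjoint edges is a star. Take a network from Theorem \ref{thm:outsider} and add the nodes of $H$ as new terminals. Assign its common trip to $(s,t)$, its exceptional trip to $(s',t')$, and one new traveler to every other arc of $H$. Let $D$ exceed the latency of any path in the old network when all travelers use it. Join $s$ and $s'$ to the corresponding old origins by roads of constant latency $D$. Join the old destinations to $t$ and $t'$ by roads of latency zero. Make every other arc of $H$ a road of constant latency $D$.

A passage from one terminal to the next costs at least $D$, and more than $D$ if it uses the old network. Every traveler has a route costing less than $2D$, so at a NE each makes one passage. The new travelers thus take their direct roads, and the others play a NE of the old game.
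\end{proof}

\begin{corollary}\label{cor:layout}
Fix a minor-closed class $\mathcal C$ of graphs. Consider payment-free mobility games, with any number of hubs, on acyclic networks whose underlying graphs lie in $\mathcal C$. Finding a NE is PLS-complete if $\mathcal C$ contains all planar graphs, and takes polynomial time otherwise.
\end{corollary}

\begin{proof}
The first case follows from Theorem \ref{thm:main}. In the second, $\mathcal C$ has bounded treewidth \cite{RS}, and a tree decomposition of constant width $w$ can be found in linear time \cite{Bodlaender}.

Let $x_e,x'_e\in\{0,\dots,I\}$ count the travelers on road $e$ before and after their stop. Let $n_v\in\{0,\dots,I\}$ count the stops at $v$, with $n_v=0$ off the hubs. Require $x$ to have net outflow $I[v=o]-n_v$ and $x'$ to have net outflow $n_v-I[v=d]$ at each node $v$, where $[\cdot]$ is an indicator. By acyclicity, every integral solution decomposes into $I$ actions. The potential \eqref{eq:potential} is a sum of functions of the individual quantities $x_e+x'_e$ and $n_v$.

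Process the decomposition from the leaves. For each bag, store the best value for every assignment of two partial net outflows in $\{-I,\dots,I\}$ to each of its nodes. Choose $x_e,x'_e$ when $e$ is introduced. Choose $n_v$ and check both equations when $v$ leaves the bags. This maximizes $\Phi$ with $(2I+1)^{O(w)}$ operations per step.
\end{proof}

\section{CONCLUDING REMARKS}
\label{sec:conclusion}

We showed that a choice between two hubs makes an exact pure NE of the mobility game PLS-hard to find, even for identical travelers on a planar acyclic network of almost identical roads. With road-dependent slopes, one traveler with a different trip has the same effect on an acyclic routing game.

\subsection{Implementation}

Unless PLS is solvable in polynomial time, a mobility application cannot promise exact equilibrium routes efficiently on all networks. No fixed choice of hub budgets or wallets changes this. The application can restrict the network as in Corollary \ref{cor:layout}, or accept a tolerance. Under the restrictions of Theorem \ref{thm:main}, the potential has polynomial range. If travelers move only for gains above $\zeta>0$, play therefore stops after a number of moves polynomial in the size of the game and in $1/\zeta$.

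\subsection{Limitations and Future Work}

Our results are worst-case statements about exact equilibria on one-way roads. The perturbations $\varepsilon_e$ have polynomially many bits, so the last improvements may be exponentially small. We have not combined the two theorems: we do not know whether one exceptional traveler causes hardness on planar acyclic networks, or on uniform roads. The algorithm of Corollary \ref{cor:layout} does not treat continuous payments.

\appendices

\section{Proof of Lemma \ref{lem:crossbar}}
\label{app:crossbar}

Fix a Max-Cut instance with edges $1,\dots,m$. Edge $j$ has weight $w_j$ and a set $T_j$ of two variables. For $y\in\{0,1\}^{T_j}$, let $f_j(y)=w_j$ if the two bits of $y$ are equal, and $f_j(y)=0$ otherwise. Thus $f(X)=\sum_jf_j(X|_{T_j})$. We write $\mathbf 1_k$ for the $k$th unit vector and $\oplus$ for addition modulo two. Two nodes of a graph are \emph{close} if they are equal or adjacent.

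\emph{Controls.} The graph $K$ consists of the $N$ five-cycles
\[
0,\ (k,1),\ (k,2),\ (k,3),\ (k,4),\ 0\qquad(1\le k\le N),
\]
which share only the node $0$. Its nodes are called \emph{controls}. Informally, $(k,s)$ means that a flip of variable $k$ is $s$ fifths complete. For controls $\alpha,\alpha'$, let $\chi(\alpha,\alpha')=\mathbf 1_k$ if $\{\alpha,\alpha'\}=\{0,(k,4)\}$, and let it be the zero vector for all other pairs. Number the controls by $\iota(0)=0$ and $\iota(k,s)=4(k-1)+s$. Put $\varphi_j(0,y)=25mNf_j(y)$ and
\begin{multline*}
\varphi_j((k,s),y)=\iota(k,s)\\
+5mN\big[(5-s)f_j(y)+s\,f_j(y\oplus\mathbf 1_k|_{T_j})\big].
\end{multline*}

\emph{Positions.} A \emph{position} is a pair $(\alpha,X)$ of a control and an assignment. In the graph $\Gamma$ of positions, $(\alpha,X)$ and $(\alpha',X')$ are adjacent if $\alpha,\alpha'$ are adjacent in $K$ and $X\oplus X'=\chi(\alpha,\alpha')$. Define $F(\alpha,X)=\sum_j\varphi_j(\alpha,X|_{T_j})$. With $\Delta=f(X\oplus\mathbf 1_k)-f(X)$, we have $F(0,X)=25mNf(X)$ and
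\begin{equation}\label{eq:F}
F((k,s),X)=m\,\iota(k,s)+5mN\big(5f(X)+s\Delta\big).
\end{equation}
We need three properties.

(P1) \emph{The positions close to a given position have pairwise distinct values of $F$.} They have distinct controls, and $F(\alpha,X)\equiv m\,\iota(\alpha)\pmod{5mN}$ with $0\le\iota\le4N$.

(P2) \emph{$\Gamma$ has no cycle of length three or four.} The neighbors of a position have distinct controls. Such a cycle would therefore give a closed walk of the same length in $K$ that never backtracks, and $K$ has none.

(P3) \emph{Every local minimum of $F$ on $\Gamma$ has the form $(0,X)$ with $X$ a local optimum of $f$.} Consider the path
\[
(0,X),\ ((k,1),X),\ \dots,\ ((k,4),X),\ (0,X\oplus\mathbf 1_k).
\]
If $\Delta\le-1$, then $F$ strictly decreases along it by \eqref{eq:F}. If $\Delta\ge0$, each interior position has a larger value than its predecessor. So no interior position is a local minimum, and $(0,X)$ can be one only if $\Delta\ge0$ for every $k$.

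\emph{The crossbar game.} There are $m$ row players and $m$ column players, each group indexed by the edges. A player with index $i$ chooses:
\begin{itemize}
\item a \emph{register}, consisting of a control $\alpha$ and bits $x\in\{0,1\}^{T_i}$;
\item a \emph{reading} $y_j\in\{0,1\}^{T_j}$ for each $j=1,\dots,m$.
\end{itemize}
The player's \emph{private cost} is $\delta\sum_j\varphi_j(\alpha,y_j)$. Here $\delta$ is any rational with $0<\delta\le1/(30mN\sum_jw_j)$, so private costs lie in $[0,1)$.

For each variable $k$, fix an edge $j(k)$ containing it. Row $r$, playing $(\alpha,x,y)$, and column $c$, playing $(\alpha',x',y')$, undergo the following tests.
\begin{enumerate}
\item[(T1)] The controls $\alpha,\alpha'$ are close. This test has level 1 if $r=1$, and level 2 otherwise.
\item[(T2)] For each $k\in T_r\cap T_c$, we test $x_k\oplus x'_k=\chi(\alpha,\alpha')_k$. This test has level 3 if $r=j(k)$, and level 4 otherwise.
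\item[(T3)] We test $y_c=x'\oplus\chi(\alpha,\alpha')|_{T_c}$ and, separately, $y'_r=x\oplus\chi(\alpha,\alpha')|_{T_r}$. Both tests have level 5.
\end{enumerate}
Each player takes part in at most $5m$ tests. Let $M=5m+1$. A failed test of level $\lambda$ costs each of its two players a penalty $M^{5-\lambda}$. Each player minimizes private cost plus penalties. The weights $w_j$ do not enter the penalties.

A player \emph{stands at} $(\alpha,X)$ if their control is $\alpha$ and their bits and readings are the restrictions of $X$. The readings then determine $X$, and the private cost is $\delta F(\alpha,X)$.

\begin{lemma}\label{lem:crossbar}
In the crossbar game:
\begin{enumerate}
\item[(a)] all tests pass if and only if every player stands at a position and each row's position is close to each column's position;
\item[(b)] at every NE, all players stand at one position $(0,X)$, and $X$ is a local optimum of $f$.
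\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ``if'' direction follows from the definitions. For the converse, suppose first that the tests (T1) pass. Let $\alpha_r$ and $\alpha'_c$ denote the controls of the rows and columns. The sequence $\alpha_r,\alpha'_c,\alpha_1,\alpha'_1,\alpha_r$ is a closed walk with at most four edges. Since $K$ has no cycle that short, the walk uses every edge an even number of times. Hence
\begin{equation}\label{eq:gauge}
\chi(\alpha_r,\alpha'_c)=\gamma_r\oplus\gamma'_c,
\end{equation}
where $\gamma_r=\chi(\alpha_r,\alpha'_1)\oplus\chi(\alpha_1,\alpha'_1)$ and $\gamma'_c=\chi(\alpha_1,\alpha'_c)$.

\emph{Normalize} the bits of row $r$ by adding $\gamma_r$, and those of column $c$ by adding $\gamma'_c$. By \eqref{eq:gauge}, a test (T2) says that two normalized bits agree. Every row holding variable $k$ is tested against every column holding it. If these tests pass, all holders of $k$ therefore have the same normalized bit $\bar X_k$. If the tests (T3) pass as well, row $r$ stands at $(\alpha_r,\bar X\oplus\gamma_r)$ and column $c$ stands at $(\alpha'_c,\bar X\oplus\gamma'_c)$. These positions are close by \eqref{eq:gauge}.

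(b) Suppose that a test fails at a NE, and let $\lambda$ be the smallest level of a failed test. In each case below, one player can reduce their number of failures at level $\lambda$ without causing a failure at a smaller level.
\begin{itemize}
\item $\lambda=1$. The column adopts the control of row 1.
\item $\lambda=2$. The row adopts the control of row 1, which is close to the control of every column.
\item $\lambda=3$. The column flips its bit $k$. This bit occurs in only one test of level 3.
\item $\lambda=4$. The row flips its bit $k$. This bit occurs in no test of level 3. All columns holding $k$ have the normalized bit of row $j(k)$, so the flip repairs all of the row's tests (T2) on $k$.
\item $\lambda=5$. The player with the wrong reading corrects it.
\end{itemize}
For $\lambda\le4$, the player's penalties fall by at least $M^{5-\lambda}-5mM^{4-\lambda}\ge1$. For $\lambda=5$, they fall by one. The private cost rises by less than one, which contradicts equilibrium. So all tests pass, and (a) applies.

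A row can move to the position of any other row without penalty. Hence all rows have the same value of $F$. Their positions are all close to that of column 1, so they coincide by (P1). Likewise, all columns share a position. If these two positions differed, their values would differ by (P1), and a player at the higher one could move to the lower one without penalty. Thus all players share one position. Any player can move to any neighbor of it without penalty, so it is a local minimum of $F$. Property (P3) completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Divide all utilities by $\xi_1$. After renaming, and decreasing $\varepsilon$ if necessary, the latencies are $J+\xi+\varepsilon_e$ with $0\le\varepsilon_e\le\varepsilon\le1$. Since the hub and payment parameters are fixed, the sum of the first three terms of \eqref{eq:utility} has absolute value at most $\kappa I$ for a constant integer $\kappa$.

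Given a Max-Cut instance, form the crossbar game with $\delta=\varepsilon/(30mN\sum_jw_j)$. Each player has $q=4(4N+1)$ possible registers. Set
\[
I=2m,\qquad P=1+5M^4,\qquad L=4qmP+2 .
\]
A \emph{link of size $n$} is a directed path of $n$ roads. All roads have $\varepsilon_e=0$ unless stated otherwise.

\emph{Cells.} Arrange $m^2$ cells in a square, with cell $(r,c)$ in row $r$ from the top and column $c$ from the left. The cell has $4q$ horizontal lines, directed to the right, one for each pair of a register of row $r$ and a reading $y_c$. It has $4q$ vertical lines, directed downward, one for each pair of a register of column $c$ and a reading $y'_r$. Lines with the same register are consecutive, and the registers of a player have the same order in all of that player's cells.

A horizontal and a vertical line together determine all tests between row $r$ and column $c$. Let $p\le P$ be one plus the resulting penalty. Where the two lines meet, they merge into a common link of size $p$, called a \emph{crossing}. They then separate into a \emph{horizontal link} and a \emph{vertical link}, each of size $L-p$, which lead to the next crossing on the line or out of the cell. A crossing followed by one of these links is a horizontal or vertical \emph{step}. Every step has exactly $L$ roads.

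\emph{Bands.} For each row $r$ and each of its registers, place a junction node before the first cell of the row, between consecutive cells, and after the last cell. In cell $(r,c)$, each of the four horizontal lines of this register is reached from the preceding junction by one \emph{access road}, and its last link ends at the following junction. The access road of the line with control $\alpha$ and reading $y_c$ has
\[
\varepsilon_e=\delta\varphi_c(\alpha,y_c)\le\varepsilon .
\]
A start node has one road to each first junction, and each last junction has one road to an end node. We call this structure the \emph{band} of row $r$. Build the bands of the columns in the same way. All bands together form the \emph{core}.

A path through a band is \emph{straight} if it follows one line in each cell. Straight paths correspond one-to-one to the strategies of the band's player. Each has $n^*=2+m(1+4qL)$ roads, and its perturbations add up to the private cost of the strategy.

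\emph{Terminals.} No road has latency above $\bar c=\lceil I+\xi+1\rceil$. Place nodes $o_1,d_1$ to the left and right of the core, and nodes $o_2,d_2$ above and below it. Add three kinds of links.
\begin{enumerate}
\item Let $n_0$ be the number of roads in the core, and let $D_1=\bar cn_0+1$. Join the end of row $r$ to $d_1$ by an \emph{exit link} of size $rD_1$, and the end of column $c$ to $d_2$ by one of size $cD_1$.
\item Let $n_1$ be the number of roads so far, and let $D_2=\bar cn_1+1$. Join $o_1$ to the start of every row, and $o_2$ to the start of every column, by \emph{entry links} of size $D_2$.
\item Let $n_2$ be the number of roads so far, and let $D_3=\bar cn_2+2\kappa I+1$. Add four \emph{outer links} of size $D_3$: from $o$ to $o_1$ and $o_2$, and from $d_1$ and $d_2$ to $d$.
\end{enumerate}
The hubs are $o_1$ and $d_2$. The network is acyclic, since a path meets cells, and crossings within a cell, only in rightward and downward order. It is planar, with $o$ drawn at the top left and $d$ at the bottom right. Its size is polynomial in $N$ and $m$, and its roads are uniform.

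Consider any NE. We determine its routes in four steps.

\emph{Step 1: $m$ travelers go from $o_1$ to $d_1$, and $m$ go from $o_2$ to $d_2$.} Let $I_{hk}$ count the routes through $o_h$ and $d_k$. A route through $o_2$ and $d_1$ meets no hub, so $I_{21}=0$. Every route has two outer links. A deviation that lowers the sum of the loads the traveler experiences on them saves at least $D_3$, which exceeds any possible loss in the other terms.

If $I_{12}\ge1$, then $I_{11}\le m-1$ or $I_{22}\le m-1$. In the first case, the link leaving $d_2$ has load at least $m+1$. A traveler of type 12 can switch to type 11 and experience a load of at most $m$ on the link leaving $d_1$. In the second case, that traveler gains in the same way at the origin by switching to type 22. Hence $I_{12}=0$. If now $I_{11}\ne I_{22}$, they differ by at least two, and a traveler in the larger group gains by joining the smaller one.

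Call the two groups row travelers and column travelers. From here on we use only deviations that keep the group, hub, and payment, and these change only the latency. Each argument for rows applies equally to columns.

\emph{Step 2: each band has one traveler, who stays in it.} If two row travelers share an entry link, another row entry link is empty. Moving there saves at least $D_2$ and loses at most $\bar cn_1$. So each entry link has one traveler.

A traveler who enters row $r$ can leave only through the exit of a row $r'\ge r$. Suppose that $r'>r$ for some traveler, and take the smallest such $r$. The exit link of row $r$ is then empty. By going straight, this traveler saves at least $D_1$ on the exit link and loses at most $\bar cn_0$ in the core, a contradiction. A path that leaves row $r$ downward cannot return, so the traveler visits only cells of row $r$. In particular, cell $(r,c)$ is used only by the travelers of row $r$ and column $c$.

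\emph{Step 3: all routes are straight.} Let $V_r$ be the number of vertical steps taken by the traveler of row $r$. Let $H_r$ be the number of horizontal links in that row used by column travelers. The row traveler's latency in the core is at least $(1+\xi)(n^*+LV_r)$.

Two straight paths with different registers share no horizontal link. One of them therefore contains at most $\lfloor H_r/2\rfloor$ links used by column travelers, apart from its $4qm$ crossings. Deviating to it gives a core latency of at most
\[
(1+\xi)n^*+L\lfloor H_r/2\rfloor+4qmP+1 .
\]
Since $4qmP+1<L$, equilibrium requires
\begin{equation}\label{eq:turns}
V_r\le\lfloor H_r/2\rfloor .
\end{equation}
Let $V$ be the total number of vertical steps of row travelers, and $H$ the total number of horizontal steps of column travelers. Summing \eqref{eq:turns} gives $V\le H/2$. The same argument for columns gives $H\le V/2$. Thus $V=H=0$.

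\emph{Step 4: decoding.} A straight row path and a straight column path share exactly one crossing. Sharing it adds $p$ to the latency of each. Over straight profiles, each traveler's latency is therefore a constant plus the cost of the corresponding crossbar player. So the routes form a NE of the crossbar game. By Lemma \ref{lem:crossbar}, the readings on any one route give a local optimum of $f$.

With (F1), this proves hardness in (a). For (b), delete $o$, $d$, and the outer links, assign $m$ travelers to each of $(o_1,d_1)$ and $(o_2,d_2)$, and apply Steps 2--4. Membership in PLS was noted in Section \ref{sec:analysis}.
\end{proof}

\section{Proof of Corollary \ref{cor:dynamics}}
\label{app:dynamics}

\begin{proof}
Apply the construction to an instance from (F3) with initial assignment $X_0$. Put $z_0=(0,X_0)$. Let $z_{i+1}$ be the position of least $F$ among those close to $z_i$, and stop at a local minimum $z_T$.

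By \eqref{eq:F}, the two neighbors of $(0,X)$ associated with variable $k$ are lower than $(0,X)$ only if flipping $k$ improves $X$. After either is entered, the descent continues to $(0,X\oplus\mathbf 1_k)$. So $z_0,\dots,z_T$ traces a sequence of improving flips, which ends at a local optimum by (P3). By (F3), $T\ge2^{N^{\Omega(1)}}$.

Start with one traveler going straight through each band, all standing at $z_0$, with arbitrary payments. We claim that after $t$ best responses, each band still has one straight traveler, all tests pass, and everyone stands at some $z_i$ with $i\le t$.

Suppose that this holds and a row traveler responds; columns are symmetric. Another outer link would have load $m+1$ instead of $m$. Another entry link would have load two instead of one. Another reachable exit link is longer. By the choice of $D_3$, $D_2$, and $D_1$, in that order, the best response keeps all these links, and hence the hub. It is straight by the estimate in Step 3 with $H_r=0$. It passes all tests, because the current strategy does and any penalty exceeds every private cost.

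By Lemma \ref{lem:crossbar}(a), the traveler thus moves to the lowest position that is close to all column positions. If all columns stand at $z_i$, this is $z_{\min\{i+1,T\}}$. If the columns occupy two distinct positions, (P2) leaves only two possibilities. When those positions are adjacent, the traveler must stand at one of them. When they are not, the traveler's current position is their only common neighbor. This proves the claim.

By Lemma \ref{lem:crossbar}(b), at a NE all travelers stand at some $(0,X)$ with $X$ a local optimum. The only such position in the sequence is $z_T$. Hence at least $T$ moves are needed, while $|\mathcal E|$ is polynomial in $N$.
\end{proof}

\section{Proof of Lemma \ref{lem:selector}}
\label{app:selector}

Fix a Max-Cut instance of maximum degree five, with weights $w_{kl}$. We define a \emph{selector game} with one \emph{outsider} and many \emph{selectors}.

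For each variable $k$, the outsider chooses a state $z_k\in\{0,1\}^6$. It consists of a bit $X_k$ and a \emph{guess} of $X_l$ for each neighbor $l$; unused bits are ignored. Put $\mu_k=k$ if flipping $X_k$ would decrease $f$ when the neighbors have the guessed values, and $\mu_k=0$ otherwise. Thus $\mu_k$ depends only on $z_k$.

Each selector chooses between two \emph{options}. An option is located at a variable $k$, and its cost depends only on $z_k$. Let $C_2=10N+1$ and $C_1=20N+30C_2+1$.
\begin{itemize}
\item For each edge $\{k,l\}$ and bit $\beta$, there is a \emph{cut selector}. Its option at $k$ costs $C_1w_{kl}-\mu_k$ if $X_k=\beta$, and $\mu_k$ otherwise. Its option at $l$ is defined symmetrically.
\item For each ordered pair $(k,l)$ of neighbors and bit $\beta$, there is a \emph{copy selector} $(k,l,\beta)$. Its option at $k$ costs $2C_2$ if $z_k$ guesses $X_l=\beta$, and $C_2$ otherwise. Its option at $l$ costs $0$ if $X_l=\beta$, and $3C_2$ otherwise.
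\end{itemize}
Each selector pays the cost of its chosen option. The outsider pays the sum of these costs. All option costs are nonnegative integers.

\begin{lemma}\label{lem:selector}
At every NE of the selector game, $X$ is a local optimum of $f$.
\end{lemma}

\begin{proof}
At a NE, copy selector $(k,l,\beta)$ is at $k$ exactly when $X_l\ne\beta$. If $z_k$ guesses $X_l$ wrongly, correcting the guess therefore saves the outsider $C_2$. The correction changes $\mu_k$ by at most $N$, which affects at most ten cut selectors. As $C_2>10N$, all guesses are correct.

Suppose that some flip improves $X$, and let $k$ be the largest such variable. Then $\mu_k>\mu_l$ for all $l\ne k$. Write $\beta=X_k$, and consider the two cut selectors of an edge $\{k,l\}$.

If $X_l=\beta$, the selector for $\beta$ is at $k$, because $C_1w_{kl}-\mu_k<C_1w_{kl}-\mu_l$. The selector for $1-\beta$ is at $l$, because $\mu_l<\mu_k$. Flipping $X_k$ removes the term $C_1w_{kl}$ from the outsider's cost.

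If $X_l\ne\beta$, then $C_1>2N$ implies that the selector for $\beta$ is at $l$ and the selector for $1-\beta$ is at $k$. Flipping $X_k$ adds the term $C_1w_{kl}$.

Hence the flip changes the terms in $C_1$ by
\[
C_1\big(f(X\oplus\mathbf 1_k)-f(X)\big)\le-C_1 .
\]
It changes the terms in $\mu_k$ by at most $20N$ and the costs of the copy selectors by at most $30C_2$. The outsider strictly gains, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:outsider}}
\label{app:outsider}

\begin{proof}
We realize the selector game on a network. Let $n$ be the number of selectors, and let $P$ be one plus the largest option cost. Set
\[
I=n+1,\quad L=nP+1,\quad L'=P+I(64L+1)+1 .
\]
All intercepts are zero. There are $n$ \emph{commuters}, who go from $o$ to $d$, and one outsider, who goes from a node $t_0$ to a node $t_N$.

For each variable $k$, build a grid with 64 downward lines, one for each state $z_k$, and one rightward line for each option located at $k$. The lines of an option and a state cross in a common road of slope $p$, equal to one plus the cost of the option in that state. This road is followed by a horizontal road of slope $L-p$ and by a vertical road of slope $L'-p$.

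Join node $t_{k-1}$ to the start of each vertical line of grid $k$ by a road of slope one, and let all these lines end at node $t_k$. For each selector, add a node, an entry road of slope $L'$ from $o$ to that node, and roads of slope one from it to the starts of its two horizontal lines. All horizontal lines end at $d$. The network is acyclic and has polynomial size, and all slopes are positive.

Consider a NE. Following one horizontal line from a selector's node to $d$ costs at most $I(64L+1)<L'-P$ in every profile. Every vertical road costs at least $L'-P$, so no commuter uses one. If two commuters shared an entry road, each would pay at least $2L'$, while an empty entry road would offer a route costing less than $2L'$. So each selector's node is used by exactly one commuter, who follows one of its two lines.

The outsider cannot leave a grid to the right, since those roads end at $d$. The outsider's route therefore passes through all the grids and descends past each of the $2n$ horizontal lines once. If it uses $h$ horizontal roads, it costs at least $N+2nL'+hL$. A route with $h=0$ shares exactly one road with each commuter, and costs at most $N+2nL'+nP$. Since $L>nP$, the outsider follows one vertical line in each grid.

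In profiles of this form, a commuter pays $L'+1+64L+p$, where $p$ is the slope of the road shared with the outsider. The outsider pays $N+2nL'$ plus the sum of these $n$ slopes. Up to constants, these are the costs of the selector game. Every NE therefore gives a NE of that game and, by Lemma \ref{lem:selector}, a local optimum of $f$. Fact (F2) and membership in PLS complete the proof.
\end{proof}

\end{document}
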